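# Coded ADMM: Composite Convex Optimization in 1+o(1) Passes with Sublinear Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated, variance reduced and ADMM-type methods for $\min_x g(x)+h(Ax)$ use little memory, and pay for this by rereading the data. In the worst case they make order $\sqrt\kappa\log(1/\epsilon)$ passes over $A$ on strongly convex problems and order $1/\epsilon$ passes on general convex problems. These counts are optimal in oracle models, but oracle bounds do not apply to a method that can inspect the entries of $A$. We determine the number of entry reads needed with $o(nd)$ bits of memory, for an $n\times d$ matrix, fixed $\kappa$ and $\epsilon$, and large dimensions. The answer depends on how much the addresses that are read depend on the data. With $o(n+d)$ bits of such dependence, the accelerated counts are necessary for every algorithm, whatever it computes. With $O(n+d)$ bits, they are not: our Coded ADMM solves both classes of problems with $(1+o(1))nd$ reads, so that the condition number and the accuracy disappear from the leading term.

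## 1 Introduction

This paper is about the composite problem
$$\min_{x\in\mathbb R^d}\ \Psi(x):=g(x)+h(Ax),\tag{1}$$
where $g$ and $h$ are known closed proper convex functions and $A\in\mathbb R^{n\times d}$ is a dense matrix that does not fit in working memory. Regularized risk minimization with a linear predictor has this form. So do the graph-guided fused Lasso, logistic regression and SVM problems of Liu, Shang and Cheng (2017): stack the examples on top of the penalty matrix, and let $h$ be the loss plus the penalty. We write $N=nd$ and $m=\min(n,d)$, and we count $N$ entry reads as one *pass*.

Problem (1) has the saddle form
$$\min_x\max_y\ \mathcal L(x,y):=g(x)+\langle y,Ax\rangle-h^*(y),\tag{2}$$
with saddle point $w^*=(x^*,y^*)$. After rescaling, $\|A\|\le1$ and the two standard cases are as follows.

- **Strongly convex.** Both $g$ and $h^*$ are $\sigma$-strongly convex, and $\kappa=\sigma^{-2}\ge1$. The goal is $\|\hat w-w^*\|\le\epsilon\|w^*\|$.
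- **General convex.** The domains of $g$ and $h^*$ lie in unit balls. The goal is $\Psi(\hat x)-\Psi(x^*)\le\epsilon$.

Work on stochastic ADMM has pursued two aims together: few accesses to the data, and little storage. SVRG-ADMM (Zheng and Kwok 2016) obtained variance reduction without a table of gradients. ASVRG-ADMM (Liu, Shang and Cheng 2017) added momentum at the same storage cost, in order to catch up with accelerated batch methods. Oracle lower bounds suggest that the accelerated rates are the limit of this program.

Those bounds leave a basic gap. A real algorithm sees the data, and with enough memory it needs only one pass. Any true obstruction must therefore come from memory. Sharan, Sidford and Valiant (2019) asked for the tradeoff between memory, accuracy and the number of accesses to a stored regression data set.

We answer this question for access to individual entries, at fixed $\kappa$ and $\epsilon$. The deciding resource is *branching*: the logarithm of the number of address sequences that the algorithm can follow once its random seed is fixed. Cyclic, shuffled and uniformly sampled methods have no branching, and neither does any straight-line program. Our contributions are the following (see Table 1).

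- We give a sketch of $o(N)$ bits, built in one pass, with which $Av$ can be approximated for every $v$ by reading only $o(N)$ entries.
- We use it in Coded ADMM, which solves both cases of (1) in $1+o(1)$ passes, with $o(N)$ bits of memory and branching $O(n+d)$.
- We prove that, with $o(N)$ bits of memory and branching $o(n+d)$, every algorithm needs $\Omega(\sqrt\kappa\log(1/\epsilon))$ and $\Omega(1/\epsilon)$ passes in the two cases. Entries are read exactly and in any order, and computation is unrestricted. These are therefore also lower bounds on running time.

**Table 1.** Worst-case number of passes, for fixed $\kappa,\epsilon$ and $m\to\infty$.

| | General convex | Strongly convex | Memory (bits) | Branching |
|---|---|---|---|---|
| Storing a rounded copy of $A$ | $1$ | $1$ | $O(N)$ | $0$ |
| Linearized ADMM | $O(1/\epsilon)$ | $O(\sqrt\kappa\log\frac1\epsilon)$ | $\tilde O(n+d)$ | $0$ |
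| Every algorithm (Corollary 2) | $\Omega(1/\epsilon)$ | $\Omega(\sqrt\kappa\log\frac1\epsilon)$ | $o(N)$ | $o(n+d)$ |
| Coded ADMM (Corollary 1) | $1+o(1)$ | $1+o(1)$ | $o(N)$ | $O(n+d)$ |

The results are asymptotic. Coded ADMM saves reads rather than arithmetic, and its memory is below $N$ by a power of $\log m$, not a power of $m$. We do not propose it as a practical solver and report no experiments.

## 2 Related Work

Linearized ADMM, applied to (1) with the constraint $Ax-z=0$, is equivalent to the primal-dual iteration of Chambolle and Pock (2011):
$$x_{t+1}=\operatorname{prox}_{g/2}\big(x_t-\tfrac12A^Ty_t\big),\qquad y_{t+1}=\operatorname{prox}_{h^*/2}\big(y_t+\tfrac12A(2x_{t+1}-x_t)\big).\tag{3}$$
We use its interpretation as a proximal point method (He and Yuan 2012). Accelerated variance reduction (Allen-Zhu 2017; Liu, Shang and Cheng 2017; Fang, Cheng and Lin 2017) samples the examples instead of multiplying by all of them. This helps when the spectrum decays, but not on a square Gaussian matrix.

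Lower bounds are known for component oracles (Woodworth and Srebro 2016), for bilinear saddle problems (Ouyang and Xu 2021), and for matrix-vector products (Braverman et al. 2020; Dereziński, Epperly and Meyer 2026). Memory lower bounds are known for one-pass regression (Sharan, Sidford and Valiant 2019; Dagan, Kur and Shamir 2019) and for subgradient oracles (Marsden et al. 2022). None of these covers repeated access to the entries of a stored matrix.

Our sketch combines several existing ideas.

- Splitting a vector into short patterns is the Four Russians technique. Williams (2007) applied it to matrix-vector products, with tables larger than the matrix.
- Serving many demands with one stored sum is coded caching (Maddah-Ali and Niesen 2014), which Wan et al. (2021) extended to linear demands.
- Shanmugam, Tulino and Dimakis (2017) connected coded caching to induced matchings. Our matchings adapt the construction of Fischer et al. (2002) and Goel, Kapralov and Khanna (2012).

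Here the roles in coded caching are reversed: memory holds the broadcast, and the entries that are read act as a user's cache. Pudlák, Rödl and Sgall (1997) found savings of a similar kind for shifts and permutations. Chakraborty, Kamma and Larsen (2018) proved bounds for succinct matrix-vector data structures over the Boolean semiring and $\mathbb F_2$.

Our lower bound groups entries by the times at which they are read, as in work on branching programs (Alon and Maass 1988; Beame et al. 2003). It also uses round-by-round pointer chasing (Nisan and Wigderson 1993), a moment argument with independent copies in the spirit of Raz (2017), and the path expansion of Chebyshev polynomials (Sodin 2007). The step that joins them is to split the solution into finitely many sums over paths, and to bound each sum with its own communication problem.

## 3 Coded ADMM

We first fix the model. An algorithm has a state of $S$ bits. At each step it chooses an entry of $A$ from its state, receives the exact value, and moves to a new state. Its output is a function of the final state. All these maps are arbitrary measurable functions. They may depend on the step number, on $g$ and $h$, and on a read-only random seed that is independent of $A$ and is not charged to memory. The algorithm has *branching* $B$ if, for each seed, at most $2^B$ address sequences can occur.

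For the upper bounds we assume that $\|A\|\le1$, that $m$ exceeds an absolute constant, that $N\le m^{10}$, and that $\kappa,1/\epsilon\in[1,m^{1/4}]$. Logarithms are natural unless they count bits.

The method is iteration (3) with each product replaced by a coded product. A coded product has an accuracy $\zeta$ and a read fraction $\beta$, both in $[1/m,1/2]$. Set
$$P=\Big\lceil\frac{12}\beta\Big\rceil,\quad H=\Big\lceil\frac{4\log m}{\zeta\beta}\Big\rceil,\quad L=\Big\lfloor\frac{\log m}{4\log\log m}\Big\rfloor,\quad k=\Big\lfloor\frac{L}{4P^2\log(2H+1)}\Big\rfloor .$$
We cut the matrix into tiles with $k$ columns and with rows indexed by $\Omega=\mathbb Z_{PL}^L$. On one tile, a rounded query vector is a *pattern* $u\in\mathcal U=\{-H,\dots,H\}^k$. Lemma 1 below assigns to each pattern a small set of rows $\Omega_u$, and to each other row $i$ a counter $\phi_u(i)$. Very many inner products share one counter. Once the rows in $\Omega_u$ have been read, all terms of the counter $\phi_u(i)$ are known except the wanted one.

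> **Algorithm 1: coded products**
>
> *Sketch (one pass, in any order).*
>
> 1. Let $\Delta=\zeta/(8\sqrt{\max(n,d)})$ and $Z_{ij}=\lfloor A_{ij}/\Delta+\xi_{ij}\rfloor$. The $\xi_{ij}$ are independent, uniform on $[0,1)$, and taken from the seed.
> 2. Store the entries with $|Z_{ij}|>H$ in a list. Let $Z'$ be $Z$ with these entries set to zero, padded with zeros to whole tiles.
> 3. For each tile, with rows $Z'_i$, accumulate the counters
> $$c(s)=\sum_{(u,i):\,\phi_u(i)=s}\langle Z'_i,u\rangle\ \bmod (2kH^2+1).$$
>
> *Product with $v\neq0$ (for $v=0$, return $0$).*
>
> 4. Let $\delta=\zeta\|v\|/(2\sqrt d)$. Round $v/\delta$ toward zero to get $a\in\mathbb Z^d$.
> 5. Read the columns with $|a_j|>H$. Let $a'$ be $a$ with these coordinates set to zero.
> 6. In each tile, let $u$ be the corresponding piece of $a'$. Read the rows in $\Omega_u$, and recover $\langle Z'_i,u\rangle$ for every other row from $c(\phi_u(i))$.
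> 7. Add the contributions of steps 2, 5 and 6 to get $Za$. Return $\Delta\delta Za$.

If $k=0$, we simply store $Z'$ and the list.

> **Algorithm 2: Coded ADMM**
>
> *Input:* $K,\zeta,\beta$.
>
> 1. In one pass, build the sketches of $A$ and $A^T$.
> 2. From $w_0=(0,0)$, make $K$ steps of (3), using coded products.
>
> *Output:* $w_K$, or the average $\bar x=\frac1K\sum_{t=1}^Kx_t$.

### 3.1 The Strongly Convex Case

Take $K=\lceil8\sqrt\kappa\log(4/\epsilon)\rceil$ and $\zeta=\sigma\epsilon/48$, and output $w_K$.

### 3.2 The Non-Strongly Convex Case

Take $K=\lceil6/\epsilon\rceil$ and $\zeta=\epsilon/16$, and output $\bar x$. Neither case needs a rank assumption on $A$.

## 4 Convergence Analysis

The upper bounds rest on two lemmas. Throughout, $\ell=\log\frac{\log m}{\zeta\beta}$. All omitted proofs are in the Supplementary Material.

**Lemma 1.** Let $P\ge4$, $L\ge1$, $\Omega=\mathbb Z_{PL}^L$ and $|\mathcal U|\le e^{L/(4P^2)}$. There are sets $\Omega_u\subset\Omega$ of size $3|\Omega|/P$ and injections
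$$\phi_u:\Omega\setminus\Omega_u\to\Omega\times\{0,\dots,P-1\},\qquad u\in\mathcal U,$$
such that $\phi_u(i)=\phi_{u'}(i')$ with $u\ne u'$ implies $i'\in\Omega_u$.

**Lemma 2.** Algorithm 1 uses
$$O\Big(\frac{N\ell^3}{\beta^3\log m}\Big)\tag{4}$$
bits. Each product reads at most $\beta N$ entries, along one of $\exp(O(d\log(1/\zeta)))$ address sequences. With probability at least $1-e^{-m}$, its error is at most $\zeta\|v\|$ for all $v$ simultaneously.

### 4.1 Linear Convergence

**Theorem 1.** In the strongly convex case, Coded ADMM returns $\|w_K-w^*\|\le\epsilon\|w^*\|$ with probability at least $1-2e^{-m}$. It makes at most
$$1+2\beta\big\lceil8\sqrt\kappa\log(4/\epsilon)\big\rceil$$
passes, uses the memory (4), and has branching $O(K(n+d)\log(1/\zeta))$.

### 4.2 Convergence for General Convex Problems

**Theorem 2.** In the general convex case, Coded ADMM returns $\Psi(\bar x)-\Psi(x^*)\le\epsilon$ with probability at least $1-2e^{-m}$. It makes at most $1+2\beta\lceil6/\epsilon\rceil$ passes. Its memory and branching are as in Theorem 1.

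Taking $\beta=(\log m)^{-1/4}$ gives the following.

**Corollary 1.** For fixed $\kappa$ and $\epsilon$, both cases of (1) can be solved in $1+O((\log m)^{-1/4})$ passes, with $N(\log m)^{-1/4+o(1)}$ bits of memory and branching $O(n+d)$.

**Remark 1.** The parameters may grow. Suppose that $\epsilon\ge1/\log m$ and $K\le(\log m)^{1/3-\gamma}$ for a fixed $\gamma\in(0,1/3)$. Then $\beta=(\log m)^{-1/3+\gamma/2}$ still gives $1+o(1)$ passes and $o(N)$ bits.

### 4.3 Optimality of Acceleration under Limited Branching

Let $G$ be $d\times d$ with independent $\mathcal N(0,1/d)$ entries, and let $b=\mathbf 1/\sqrt d$. Consider the ridge regression problem
$$\min_x\ \frac\sigma2\|x\|^2+\frac1{2\sigma}\|Gx-b\|^2,\qquad x^*=(G^TG+\sigma^2I)^{-1}G^Tb.\tag{5}$$

**Theorem 3.** Fix $\sigma\in(0,1/10]$ and $p\ge1$. There is $\rho>0$ such that the following holds for all large $d$. If an algorithm reads at most $pd^2$ entries of $G$, has memory $S\le\rho d^2$ and has branching $B\le\rho d$, then with probability at least $0.9$ its output satisfies
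$$\|\hat x-x^*\|\ge\tfrac12e^{-11\sigma p}\|x^*\|.$$

**Corollary 2.** There are absolute constants $c,\kappa_0,\epsilon_0>0$ with the following property. Fix $\kappa\ge\kappa_0$ and $\epsilon\le\epsilon_0$, and let $n=d\to\infty$. An algorithm with memory $o(N)$ and branching $o(d)$ that succeeds with probability $2/3$ on every instance needs at least $c\sqrt\kappa\log(1/\epsilon)$ passes in the strongly convex case. It needs at least $c/\epsilon$ passes in the general convex case.

Iteration (3) with ordinary products attains both counts. Both hypotheses are also of the right order: the conclusion fails with memory $O(N)$, by storing a rounded copy, and it fails with branching $O(d)$, by Corollary 1.

### 4.4 Connections to Related Work

Multiplied by $\sigma$, problem (5) is an average of $n=d$ squared losses with smoothness $L_f=\Theta(d)$ and strong convexity $\mu=\sigma^2$. Theorem 3 then gives running time $\Omega(d\sqrt{nL_f/\mu}\log(1/\epsilon))$. This is the cost of accelerated variance reduction. So, at fixed $\sigma$, no use of the sampled examples within $o(N)$ bits improves its order.

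Problem (5) is also an ADMM problem with constraint matrix $G$. Theorem 2 of Liu, Shang and Cheng (2017) has two terms that decay quadratically in the number of epochs. It has a third term that decays inversely with the number of products by the constraint matrix. Their error criterion is at least $\frac\sigma2\|\hat x-x^*\|^2$ on (5). The proof of Corollary 2 thus shows that a term of this third kind is unavoidable under our memory and branching bounds. Ouyang and Xu (2021) proved the corresponding statement for first-order oracles.

## 5 Conclusions

At fixed accuracy and with sublinear memory, the number of passes needed for (1) has two regimes. Below linear branching it is the accelerated count, for every algorithm. At linear branching, $1+o(1)$ passes suffice. In particular, the accelerated lower bounds cannot be extended to the reads of all random-access algorithms with $o(N)$ bits.

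Two questions are not settled here. One is whether coded reads can help with memory $N^{1-c}$. The other is whether Theorem 3 holds when $\kappa$ is a power of $d$.

---

# Supplementary Material

## Proof of Lemma 1

Choose independent uniform vectors $s_u\in\{\pm1\}^L$. By Hoeffding's inequality, a given pair has $|\langle s_u,s_{u'}\rangle|>L/P$ with probability at most $2e^{-L/(2P^2)}$. There are fewer than $\frac12e^{L/(2P^2)}$ pairs. We may therefore fix vectors with $|\langle s_u,s_{u'}\rangle|\le L/P$ for all $u\ne u'$.

For $i\in\Omega$, let $\chi_u(i)\in\{0,\dots,PL-1\}$ be $\langle s_u,i\rangle\bmod PL$, and let $j_u(i)=\lfloor\chi_u(i)/L\rfloor$. Define
$$\Omega_u=\{i:\ j_u(i)\in\{P-1,0,1\}\},\qquad\phi_u(i)=\big(i-j_u(i)s_u,\ j_u(i)\big).$$
The map $\chi_u$ is a surjective homomorphism onto $\mathbb Z_{PL}$, so $|\Omega_u|=3|\Omega|/P$. The map $\phi_u$ is clearly injective.

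Suppose that $\phi_u(i)=\phi_{u'}(i')=(o,j)$ with $u\ne u'$. Since $\langle s_u,s_u\rangle=L$, we have $\chi_u(o)=\chi_u(i)-jL\in[0,L)$. Since $i'=o+js_{u'}$,
$$\chi_u(i')\equiv\chi_u(o)+j\langle s_u,s_{u'}\rangle\pmod{PL}.$$
The right side lies in $(-L,2L)$ because $j<P$. Hence $i'\in\Omega_u$. ∎

## Proof of Lemma 2

Write $\bar m=\max(n,d)$. The choice of $k$ gives $|\mathcal U|\le e^{L/(4P^2)}$, so Lemma 1 applies.

**Decoding.** The counters are linear in $Z'$, so they can be accumulated one entry at a time. Reading $A_{ij}$ later reveals $Z'_{ij}$, because $\xi_{ij}$ is part of the seed.

Let $i\notin\Omega_u$, and let $(u',i')$ index another term of $c(\phi_u(i))$. Injectivity gives $u'\ne u$, so row $i'$ has been read. Subtracting all such terms leaves $\langle Z'_i,u\rangle$ modulo $2kH^2+1$. This integer has absolute value at most $kH^2$, so it is determined. Thus $Za$ is computed exactly.

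**Accuracy.** The entries of $E=\Delta Z-A$ are independent and centered, and each lies in an interval of length $\Delta$. For unit vectors $s,t$, Hoeffding's inequality gives
$$\Pr\big(s^TEt>2\Delta\sqrt{\bar m}\big)\le e^{-8\bar m}.$$
Take a union bound over $1/4$-nets of the two spheres, which give at most $9^{2\bar m}$ pairs. Then $\|E\|\le4\Delta\sqrt{\bar m}=\zeta/2$ except with probability $e^{-\bar m}$. Also $\|\delta a\|\le\|v\|$ and $\|\delta a-v\|\le\zeta\|v\|/2$. Therefore
$$\|\Delta\delta Za-Av\|\le\|E\|\|\delta a\|+\|A\|\|\delta a-v\|\le\zeta\|v\|.$$

**Reads and branching.** We have $\|a\|^2\le4d/\zeta^2$, so at most $4d/(\zeta H)^2\le\beta d/4$ columns are read in step 5.

If $k\ge1$, then $P,L\le\log m$, so $|\Omega|\le(\log m)^{2L}\le\sqrt m$. Since also $k\le\log m$, padding at most doubles $N$. Step 6 therefore reads at most $6N/P\le\beta N/2$ entries.

The addresses depend only on $a$. By a volume bound, the ball of radius $2\sqrt d/\zeta$ contains at most $(C/\zeta)^d$ integer points, for an absolute constant $C$.

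**Memory.** Since $\|A\|_F\le\sqrt m$,
$$\|Z\|_F\le\|A\|_F/\Delta+\sqrt N\le9\sqrt N/\zeta .$$
So the list has at most $81N/(\zeta H)^2=O(N/\log^2m)$ entries, of $O(\log m)$ bits each. The vectors $a$ and $Za$ and one tile need $O(\bar m\log m)$ bits. All of this is $O(N/\log m)$.

If $k\ge1$, there are at most $2NP/k=O(NP^3\ell/L)$ counters, of $O(\ell)$ bits each. As $\log\log m\le\ell$, this gives (4).

If $k=0$, then $\log m=O(\ell^2/\beta^2)$. The $O(N\ell)$ bits that store $Z'$ are then within (4). ∎

## Proof of Theorem 1

**Resources.** There are $2K$ products, so the bounds on passes and branching follow from Lemma 2. Besides the sketches, the state keeps the integer vectors $Za$ computed so far, which determine all iterates. They take $O(K\bar m\log m)=O(N/\log m)$ bits, since $K\le\sqrt m$.

**Convergence.** Assume that both sketches are accurate. Define
$$\mathcal T(w)=\begin{pmatrix}\partial g(x)+A^Ty\\ \partial h^*(y)-Ax\end{pmatrix},\qquad Q=\begin{pmatrix}2I&-A^T\\-A&2I\end{pmatrix},$$
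so that $I\preceq Q\preceq3I$. The optimality conditions of the two proximal steps read
$$Q(w_t-w_{t+1})-e\in\mathcal T(w_{t+1}),\tag{6}$$
where $e=(e_1,e_2)$ satisfies $\|e_1\|\le\zeta\|y_t\|$ and $\|e_2\|\le\zeta\|2x_{t+1}-x_t\|$.

Let $r_t=\|w_t-w^*\|_Q$. The operator $\mathcal T$ is $\sigma$-strongly monotone and $0\in\mathcal T(w^*)$. Pairing (6) with $w_{t+1}-w^*$ gives
$$\tfrac\sigma3r_{t+1}^2\le r_tr_{t+1}-r_{t+1}^2+\|e\|r_{t+1}.$$
Moreover $\|e\|\le2\zeta(r_t+r_{t+1}+2\|w^*\|)$ and $2\zeta\le\sigma/12$. Hence
$$(1+\sigma/4)r_{t+1}\le(1+\sigma/12)r_t+4\zeta\|w^*\|.$$
Iterating from $r_0\le\sqrt3\|w^*\|$, we obtain
$$\|w_K-w^*\|\le r_K\le\big(\sqrt3(1-\sigma/8)^K+24\zeta/\sigma\big)\|w^*\|\le\epsilon\|w^*\|.\qquad∎$$

## Proof of Theorem 2

The resources are counted as before. Every $x_t$ and $y_t$ has norm at most $1$, so $\|e_1\|\le\zeta$ and $\|e_2\|\le3\zeta$ in (6). For $w=(x,y)$ in the domain, convexity and (6) give
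$$\begin{aligned}\mathcal L(x_{t+1},y)-\mathcal L(x,y_{t+1})&\le\langle Q(w_t-w_{t+1})-e,\ w_{t+1}-w\rangle\\&\le\tfrac12\|w_t-w\|_Q^2-\tfrac12\|w_{t+1}-w\|_Q^2+8\zeta .\end{aligned}$$
Average over $t$, and let $\bar y$ be the average of $y_1,\dots,y_K$. Since $\frac12\|w\|_Q^2\le3$,
$$\mathcal L(\bar x,y)-\mathcal L(x,\bar y)\le3/K+8\zeta\le\epsilon .$$
Take $x=x^*$ and the supremum over $y$, and use $\mathcal L(x^*,\bar y)\le\Psi(x^*)$. ∎

## Proof of Theorem 3

We need three more lemmas. The first expands $x^*$ into sums over paths. The second is a communication bound for a product of independent matrices. The third uses it to show that the output is nearly orthogonal to the sum over long paths.

Call a $d\times d$ matrix *masked Gaussian* if its entries are independent $\mathcal N(0,1/d)$ on a fixed set and zero elsewhere. We use Gaussian concentration: a function of such a matrix that is $\Lambda$-Lipschitz in the Frobenius norm exceeds its mean by $t$ with probability at most $e^{-dt^2/(2\Lambda^2)}$. By Jensen's inequality, a masked Gaussian $X$ has $\mathbb E\|X\|\le\mathbb E\|G\|\le2$. Hence
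$$\Pr(\|X\|>3)\le e^{-d/2}.\tag{7}$$
We write $\Pi_V$ for the orthogonal projection onto $V$.

View the entries of $G$ as the edges of the complete bipartite graph on rows and columns. All walks start at a row. A *path* is a walk $(i_0,\dots,i_l)$ with distinct vertices. Define
$$z_l=\frac1{\sqrt d}\sum_{\text{paths }(i_0,\dots,i_l)}\Big(\prod_{e\text{ on the path}}G_e\Big)\,\mathbf e_{i_l}.$$
Thus $z_0=b$ and $z_1=G^Tb$. A path is determined by its edge set and its last vertex, so the summands are orthogonal in $L^2$. The partial sum $z_{\mathcal P}$ over any fixed set $\mathcal P$ of paths of length $l$ therefore satisfies
$$\mathbb E\|z_{\mathcal P}\|^2=|\mathcal P|/d^{\,l+1}.\tag{8}$$

Let $q\in(0,1)$ solve $q+1/q=2+\sigma^2$. Then $1-q=\sigma\sqrt q$. Also $2\sinh(\frac12\log\frac1q)=\sigma$, so $q\ge e^{-\sigma}>0.9$.

**Lemma 3.** For fixed $j,j'\ge1$, the following limits hold in probability as $d\to\infty$:
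$$\langle z_{2j-1},z_{2j'-1}\rangle\to\mathbf 1\{j=j'\},\qquad\langle x^*,z_{2j-1}\rangle\to(-1)^{j-1}q^j,\qquad\|x^*\|^2\to\frac{q^2}{1-q^2}.$$

*Proof.* Regard each $z_l$ as a vector on all $2d$ vertices, and let $W=\left(\begin{smallmatrix}0&G\\G^T&0\end{smallmatrix}\right)$. We claim that, with $z_{-1}=0$,
$$\mathbb E\|Wz_l-z_{l+1}-z_{l-1}\|^2=O_l(1/d).\tag{9}$$
Multiplication by $W$ appends a vertex to each path. There are three cases.

1. The vertex is new. These terms sum to $z_{l+1}$.
2. The vertex is $i_{l-1}$. Each path of length $l-1$ is then multiplied by a sum of $d-O_l(1)$ squares $G_e^2$, over edges $e$ off that path. Replacing each square by $1/d$ gives $(1-O_l(1/d))z_{l-1}$. The remainders, which contain a factor $G_e^2-1/d$, are orthogonal. There are at most $d^{l+1}$ of them, each with second moment $2d^{-l-2}$.
3. The vertex occurs earlier on the path. There are $O_l(d^{l+1})$ such walks. Each has distinct edges and second moment $d^{-l-2}$, and is orthogonal to all but $O_l(1)$ of the others.

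This proves (9).

Let $U_{-1}=0$, $U_0=1$ and $U_{l+1}(t)=tU_l(t)-U_{l-1}(t)$. By (7) and (9), $z_l-U_l(W)z_0\to0$ in probability. For $l\ge1$ we have $\mathbb E\langle z_0,z_l\rangle^2\le2/d$, because an edge set comes from at most two paths. The identity
$$U_lU_{l'}=\sum_{s=0}^{\min(l,l')}U_{|l-l'|+2s}$$
and the symmetry of $W$ now give the first limit.

Put $x^{(J)}=\sum_{j\le J}(-1)^{j-1}q^jz_{2j-1}$. By (9), $G^TGz_{2j-1}$ equals $z_{2j+1}+2z_{2j-1}+z_{2j-3}$ up to a vanishing error. The equation for $q$ then gives
$$\|(G^TG+\sigma^2I)x^{(J)}-z_1\|\le2q^J+o_{\Pr}(1).$$
Hence $\|x^*-x^{(J)}\|\le2q^J/\sigma^2+o_{\Pr}(1)$. Since $J$ is arbitrary, the other two limits follow. ∎

**Lemma 4.** For $j\ge1$ and $\eta\in(0,1)$ there is $\alpha\in(0,1)$ such that the following holds for large $d$. Let $X_1,\dots,X_j$ be independent masked Gaussian matrices. Let $D_1,\dots,D_j$ be fixed matrices of norm at most $3$. Put $v_0=b$ and $v_a=X_aD_av_{a-1}$.

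Player $a$ holds $X_a$. The players speak in a fixed order. Each message has a fixed length and is a function of the speaker's matrix and the earlier messages. Suppose that the total length is at most $\alpha^2d^2/8$ bits, and that $(1,2,\dots,j)$ is not a subsequence of the speaking order. Then every vector $\hat x$ determined by the messages satisfies
$$\Pr\big(|\langle\hat x,v_j\rangle|>\eta\|\hat x\|\big)\le2j^2e^{-\alpha d/4}.$$

*Proof.* Set
$$\theta_a=\eta\,18^{a-j},\qquad\Lambda=9^j,\qquad\alpha=\Big(\frac{\theta_1}{4\Lambda}\Big)^2,\qquad r=\lfloor\alpha d\rfloor\ge\frac{\alpha d}2 .$$

*A Gaussian estimate.* Fix subspaces $V_1,\dots,V_s$ of dimension at most $r$, and orthogonal vectors $u_1,\dots,u_s$ of norm at most $\Lambda$. For a masked Gaussian $X$, let
$$\Phi(X)=\Big(\sum_{i\le s}\|\Pi_{V_i}Xu_i\|^2\Big)^{1/2}.$$
This is a seminorm bounded by $\Lambda\|X\|_F$, and $\mathbb E\Phi^2\le s\Lambda^2\alpha=s\theta_1^2/16$. So
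$$\Pr\big(\Phi(X)\ge\theta_1\sqrt s/2\big)\le e^{-\alpha sd/2}.\tag{10}$$

*The induction.* Let $t_0=0$. Let $t_a$ be the first time after $t_{a-1}$ at which player $a$ speaks, or $\infty$ if there is none. By hypothesis $t_j=\infty$. Let $\pi_a$ be the messages sent before time $t_a$, and define
$$\varepsilon_a=\sup_V\ \Pr\big(\|\Pi_{V(\pi_a)}v_a\|>\theta_a\big).$$
The supremum is over maps $V$ from transcripts to subspaces of dimension at most $r$. It suffices to bound $\varepsilon_j$. As $\pi_1$ is independent of $X_1$, (10) with $s=1$ gives $\varepsilon_1\le e^{-\alpha d/2}$.

Now let $1\le a<j$, fix a map $V$, and condition on $\pi_a=\pi$. This event is a product set, so the matrices remain independent. The conditional law $\mu$ of $X=X_{a+1}$ is at most $1/\Pr(\pi)$ times its unconditional law.

Player $a+1$ is silent during $[t_a,t_{a+1})$. Hence the pair
$$(V,u)=\big(V(\pi_{a+1}),\ D_{a+1}v_a\big)$$
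is conditionally independent of $X$. Call its conditional law $\lambda$, and put
$$\tau(\pi)=\sup_{\dim Y\le r}\lambda\big(\|\Pi_Yu\|>\theta_{a+1}/6\big).$$
We have $\|\Pi_Yu\|\le3\|\Pi_{D_{a+1}^TY}v_a\|$ and $\theta_{a+1}=18\theta_a$. Therefore $\mathbb E\tau(\pi_a)\le\varepsilon_a$.

Call $(V,u)$ *bad for $X$* if
$$\|X\|\le3,\qquad\|u\|\le\Lambda,\qquad\|\Pi_VXu\|>\theta_{a+1}.$$
Let $f(X)$ be the $\lambda$-probability of this event, and let $\bar f(\pi)=\mathbb E_\mu f(X)$.

Draw $r$ independent pairs $(V_i,u_i)$ from $\lambda$, independently of $X$. Let $\mathcal A$ be the event that every pair is bad for $X$, and that each $u_i$ has projection of norm at most $\theta_{a+1}/6$ on the span of its predecessors. Exposing the pairs in order and then using Jensen's inequality,
$$\Pr(\mathcal A)\ge\mathbb E_\mu(f(X)-\tau(\pi))_+^r\ge(\bar f(\pi)-\tau(\pi))_+^r .$$

Let $\tilde u_i$ be the component of $u_i$ orthogonal to its predecessors. On $\mathcal A$ we have $\|\tilde u_i\|\le\Lambda$ and
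$$\|\Pi_{V_i}X\tilde u_i\|\ge\theta_{a+1}-3\theta_{a+1}/6\ge\theta_1/2$$
for every $i$. Condition on the pairs and apply (10) with $s=r$. This gives $\Pr(\mathcal A)\le e^{-\alpha rd/2}/\Pr(\pi)$. Comparing the two bounds,
$$\bar f(\pi)\le\tau(\pi)+e^{-\alpha d/2}\Pr(\pi)^{-1/r}.$$

There are at most $2^{\alpha^2d^2/8}$ transcripts. By Jensen's inequality,
$$\sum_\pi\Pr(\pi)^{1-1/r}\le2^{\alpha^2d^2/(8r)}\le e^{\alpha d/4}.$$
Finally, the conditions $\|X\|\le3$ and $\|u\|\le\Lambda$ hold whenever all $\|X_i\|\le3$. Averaging over $\pi$ and using (7),
$$\varepsilon_{a+1}\le\varepsilon_a+e^{-\alpha d/4}+je^{-d/2}.$$
Summing over $a$ proves the lemma. ∎

**Lemma 5.** Fix $j\ge1$, $p\ge1$ and $\eta\in(0,1)$. There is $\rho>0$ such that the following holds for large $d$. Every algorithm with at most $pd^2$ reads, $S\le\rho d^2$ and $B\le\rho d$ satisfies, with probability at least $1-\eta$,
$$|\langle\hat x,z_{2j-1}\rangle|\le\Big(\sqrt{p^j/j!}+\eta\Big)\|\hat x\|.$$

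*Proof.* Fix the seed. Below, $c$ and $C$ denote positive constants that depend only on $j,p,\eta$.

*Step 1: separating the vertices.* Split the rows into $R$ nearly equal groups, and likewise the columns. Call a walk of length $2j-1$ *separated* if its vertices lie in distinct groups. Such a walk is a path.

The fraction of walks that are not separated is at most $2j^2/R$. Let $z'$ be the part of $z_{2j-1}$ that comes from separated paths. By (8) and Markov's inequality, a large constant $R$ ensures that $\|z_{2j-1}-z'\|\le\eta/4$ with probability at least $1-\eta/2$. This event does not involve the algorithm.

*Step 2: types.* Fix one address sequence. Cut it into $R'=\lceil128j^2p^2/\eta^2\rceil$ consecutive segments, each of at most $2pd^2/R'$ reads. The *trace* of an entry is the set of segments that read it.

Let $f_1,\dots,f_j$ be the first, third, fifth, and so on, edges of a walk. They determine the walk. For a uniformly random walk they are independent uniformly random entries.

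The *type* of a separated path consists of the groups of its vertices and the traces of $f_1,\dots,f_j$. There are at most $M=R^{2j}2^{R'j}$ types. The sum over the paths of one type has the form
$$X_jD_j\cdots X_1D_1b.\tag{11}$$
Here $X_a$ is $G^T$ restricted to the entries allowed for $f_a$. Also $D_1=I$, and for $a\ge2$ the matrix $D_a$ is $G$ restricted to the block allowed for the edge between $f_{a-1}$ and $f_a$. Because the groups are distinct, these matrices use disjoint sets of entries.

Call a walk, or its type, *exposed* if either of the following holds.

- Two of the $j$ traces intersect.
- There are segments $t_1<\dots<t_j$ with $t_a$ in the trace of $f_a$ for each $a$.

*Step 3: exposed paths have a small sum.* Two independent uniform entries share a segment with probability at most $R'(2p/R')^2$. So the first condition has probability at most $2j^2p^2/R'\le\eta^2/64$.

Under the second condition, $(f_1,\dots,f_j)$ is a subsequence of the address sequence. There are at most $(pd^2)^j/j!$ such subsequences, so this has probability at most $p^j/j!$.

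Let $z^{\rm ex}$ be the sum over separated exposed paths. By (8),
$$\mathbb E\|z^{\rm ex}\|\le\sqrt{p^j/j!}+\eta/8 .$$

Let $\mathcal E$ be the set of matrices $G$ for which all factors in (11), over all types, have norm at most $3$. By (7), $\Pr(\mathcal E^c)\le Ce^{-d/2}$. On $\mathcal E$, the function $\|z^{\rm ex}\|$ is bounded by $C$ and is $C$-Lipschitz. Extend it to all matrices with the same two bounds. The mean of the extension is at most $\mathbb E\|z^{\rm ex}\|+o(1)$. Gaussian concentration now gives
$$\Pr\Big(\|z^{\rm ex}\|>\sqrt{p^j/j!}+\eta/4\Big)\le Ce^{-cd}.\tag{12}$$

*Step 4: the other types are nearly orthogonal to the output.* Run the algorithm's state transitions along the fixed address sequence, ignoring the addresses that it requests. Call the output $\tilde x$. It equals $\hat x$ whenever the true run follows this sequence.

Fix a type that is not exposed, and condition on all entries outside $X_1,\dots,X_j$. This fixes the matrices $D_a$. Their norms are at most $3$ except with probability $je^{-d/2}$.

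The traces are disjoint, so each segment reads entries of at most one $X_a$. Let that player simulate the segment and announce the state at its end. A segment that reads none of them can be simulated by everyone. This protocol determines $\tilde x$ and uses at most $R'\rho d^2$ bits.

Player $a$ speaks only in segments of the $a$-th trace. So $(1,\dots,j)$ is not a subsequence of the speaking order. Apply Lemma 4 with accuracy $\eta/(4M)$, taking $\rho\le\alpha^2/(8R')$. Summing over the types gives
$$\Pr\big(|\langle\tilde x,z'-z^{\rm ex}\rangle|>\tfrac\eta4\|\tilde x\|\big)\le Ce^{-cd}.\tag{13}$$

*Step 5: branching.* The constants in (12) and (13) do not depend on the address sequence or on $\rho$. Decrease $\rho$ so that $\rho\le c/2$, and take a union bound over the at most $2^{\rho d}$ possible sequences. With probability $1-o(1)$, neither bad event occurs for the sequence actually followed. Together with Step 1, this proves the lemma. ∎

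**Proof of Theorem 3.** Let $J=\lceil11p\rceil$. For $j\ge J$ we have $p^j/j!\le(ep/j)^j\le4^{-j}$. Choose a constant $J'$ with
$$\sum_{j=J}^{J'}q^{2j}\ge0.9\sum_{j\ge J}q^{2j}=0.9\,q^{2(J-1)}\frac{q^2}{1-q^2}.$$
Define the linear map $\Gamma x=(\langle x,z_{2j-1}\rangle)_{j=J}^{J'}$. By Lemma 3, with probability tending to $1$,
$$\|\Gamma\|\le1.1,\qquad\|\Gamma x^*\|\ge0.9\,q^{J-1}\|x^*\|.$$

Apply Lemma 5 to each $j\in[J,J']$ with $\eta=2^{-j-1}$, and take the smallest of the resulting values of $\rho$. With probability at least $1-2^{-J}$,
$$\|\Gamma\hat x\|\le\tfrac32\Big(\sum_{j\ge J}4^{-j}\Big)^{1/2}\|\hat x\|\le2^{1-J}\|\hat x\|\le0.01\,q^{J-1}\|\hat x\|.$$
The last step uses $q>0.9$ and $J\ge11$.

If $\|\hat x\|>2\|x^*\|$, the error exceeds $\|x^*\|$ and there is nothing to prove. Otherwise,
$$\|\hat x-x^*\|\ge\frac{0.9-0.02}{1.1}\,q^{J-1}\|x^*\|\ge\tfrac12e^{-11\sigma p}\|x^*\|.\qquad∎$$

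## Proof of Corollary 2

For (5) we have $g(x)=\frac\sigma2\|x\|^2$ and $h^*(y)=\frac\sigma2\|y\|^2+\langle b,y\rangle$. The optimality conditions are $\sigma x^*+G^Ty^*=0$ and $\sigma y^*=Gx^*-b$. They give
$$\sigma\|w^*\|^2=-\langle b,y^*\rangle=\big(1-\langle z_1,x^*\rangle\big)/\sigma .$$
By Lemma 3, in probability,
$$\|w^*\|^2\to\frac{\sqrt q}\sigma,\qquad\|x^*\|^2\to\frac{q^{3/2}}{\sigma(1+q)}.$$
So, with probability tending to $1$,
$$\|G\|\le3,\qquad0.4/\sigma\le\|x^*\|^2\le\|w^*\|^2<1/\sigma .\tag{14}$$

Suppose that the algorithm makes at most $p$ passes, where $p\ge1$ is a constant. For large $d$, its success, the event (14) and the conclusion of Theorem 3 occur together with positive probability.

**Strongly convex case.** Take $\sigma=3/\sqrt\kappa$. Dividing the saddle function by $3$ gives a normalized instance with condition number $\kappa$. Success and (14) force $\epsilon\ge\frac14e^{-11\sigma p}$, that is,
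$$p\ge\frac{\sqrt\kappa}{33}\log\frac1{4\epsilon}.$$

**General convex case.** Take $\sigma=1/(11p)$, and restrict $g$ and $h^*$ to balls of radius $\sigma^{-1/2}$. By (14), the saddle point is unchanged. The primal objective is still $\sigma$-strongly convex, so
$$\Psi(\hat x)-\Psi(x^*)\ge\frac\sigma2\|\hat x-x^*\|^2\ge\frac1{20e^2}.$$
Rescaling to unit balls and $\|A\|\le1$ divides the objective by $3/\sigma=33p$. Success therefore forces $p\ge1/(660e^2\epsilon)$.

For large $\kappa_0$ and small $\epsilon_0$, both bounds exceed $1$, so the assumption $p\ge1$ loses nothing. ∎
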